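# Vector-valued regression with symmetric and ϵ-insensitive losses: when does the number of outputs matter?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regression with $p$ outputs and a loss that is Lipschitz in the Euclidean norm, uniform generalization bounds rest on the vector contraction inequality and scale as $\sqrt{p/n}$. We prove that, for decomposable kernels, $p$ can be replaced by a power of $\log(np)$ for every convex loss that is invariant under permutations of the outputs. The same holds for the ϵ-insensitive quantile and expectile losses with arbitrary levels. This yields risk bounds, fast rates and representative subsamples that depend only polylogarithmically on $p$. For general operator-valued kernels we prove the opposite: the rate $\sqrt{p/n}$ is optimal up to a factor $p^{o(1)}$, already for the pinball loss. The hard kernels are built from Reed–Muller codes.

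**Keywords:** Operator-valued kernel, Rademacher complexity, Quantile regression, Locally decodable codes.

## 1. Introduction

Many regression problems come with a large number $p$ of outputs. Vector-valued reproducing kernel Hilbert spaces (RKHSs) model them jointly (Micchelli and Pontil, 2005), and a joint loss brings properties that separate fits lack. Data sparsity is one of them. Sangnier et al. (2017) obtain it by making a convex loss insensitive to perturbations of Euclidean norm ϵ, which couples all the outputs. This construction was later developed for functional outputs (Laforgue et al., 2020; Lambert et al., 2022).

The statistical cost of coupled losses is less well understood. The generalization bound of Sangnier et al. (2017) uses the contraction inequality of Maurer (2016). It involves the trace of the kernel, which may be $p$ times its operator norm. The authors close their paper by calling for sharper bounds.

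Maurer's inequality cannot be improved for all convex Lipschitz losses (Magen and Shamir, 2023; Schliserman and Koren, 2024), but the counterexamples use specially designed losses. Three alternatives are available:

- Separable losses can be treated one output at a time, but ϵ-insensitivity destroys separability.
- Bounds based on the $\ell_\infty$-Lipschitz constant can be logarithmic in $p$ (Lei et al., 2019; see also Foster and Rakhlin, 2019; Reeve and Kabán, 2020). For the pinball loss, however, that constant is of order $\sqrt p$ times the Euclidean one, so nothing is gained.
- Stability gives dimension-free rates of order $n^{-1/2}$ (Bousquet and Elisseeff, 2002; Audiffren and Kadri, 2013). It concerns the penalized minimizer and gives no uniform control of the hypothesis class.

We show that convexity and symmetry together remove the dimension, up to logarithms. The main result is a contraction inequality with the Euclidean Lipschitz constant and no factor $\sqrt p$ (Section 3). It covers all symmetric norms and all the losses tabulated by Sangnier et al. (2017) (Section 4). For decomposable kernels it replaces the trace by the operator norm in their bound, and it also gives small representative subsamples and fast rates (Section 5). We then prove that an assumption on the kernel is needed: without one, the rate $\sqrt{p/n}$ for uniform deviations is essentially optimal, even for the pinball loss (Section 6). Proofs are in Appendix B.

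## 2. Framework

**Notations** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, $\mathrm I$ for an indicator and $\mathbb 1$ for the all-ones vector. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Lipschitz constants refer to this norm. A function on $\mathbb R^p$ is *symmetric* if it is invariant under permutations of the coordinates. The sum of the $s$ largest coordinates of $\xi$ is $T_s(\xi)$. The letter $C$ denotes absolute constants. Kernels are measurable and their RKHSs are separable.

**General framework** Let $\mathcal H$ be the RKHS of a kernel $K:\mathcal X\times\mathcal X\to\mathbb R^{p\times p}$. For a radius $c>0$ and a fixed intercept $b\in\mathbb R^p$, let $\mathcal F=\{h+b:\|h\|_{\mathcal H}\le c\}$. A *loss* is a convex function $\ell:\mathbb R^p\to[0,\infty)$ with $\ell(0)=0$. For $\epsilon\ge0$, its ϵ-insensitive version and the corresponding conjugate are
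$$\ell_\epsilon(\xi)=\inf_{\|u\|\le\epsilon}\ell(\xi-u),\qquad \ell_\epsilon^\star=\ell^\star+\epsilon\|\cdot\|.$$
Given independent copies $(X_i,Y_i)_{i\in[n]}$ of $(X,Y)$, put
$$R_\epsilon(f)=\mathbb E\,\ell_\epsilon(Y-f(X)),\qquad \hat R_\epsilon(f)=\frac1n\sum_{i=1}^n\ell_\epsilon(Y_i-f(X_i)),\qquad R=R_0 .$$
We consider the two learning problems
$$\underset{f\in\mathcal F}{\text{minimize}}\ \ \hat R_\epsilon(f),\tag{P1}$$
$$\underset{h\in\mathcal H}{\text{minimize}}\ \ \frac\lambda2\|h\|_{\mathcal H}^2+\hat R_\epsilon(h+b).\tag{P2}$$

Suppose that $\ell$ is $L$-Lipschitz and that residues are bounded by $M$. Theorem 2 of Sangnier et al. (2017), with the usual estimate of the Rademacher average, bounds the excess risk of any solution to (P1) by
$$CLc\sqrt{\frac{\mathbb E\operatorname{tr}K(X,X)}{n}}+CLM\sqrt{\frac{\log(2/\delta)}{n}}+L\epsilon\tag{1}$$
with probability at least $1-\delta$.

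We say that $K$ is *$\kappa$-dominated* if there are scalar kernels $k_1,\dots,k_p$ with $k_j(x,x)\le\kappa^2$ such that
$$\sum_{j=1}^p\|h_j\|_{k_j}^2\le\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H .$$
Bounded diagonal kernels have this property. So do bounded decomposable kernels $K=kB$, the kind used in the experiments of Sangnier et al. (2017). Indeed, each $h\in\mathcal H$ is of the form $B^{1/2}g$ with $\sum_j\|g_j\|_k^2=\|h\|_{\mathcal H}^2$, so we may take $k_j=\|B\|k$. In both cases $\kappa^2=\sup_x\|K(x,x)\|$.

## 3. Symmetric losses and the associated contraction inequality

Responses and quantile levels differ from one output to another. We therefore allow each coordinate to be transformed before a symmetric function is applied.

**Definition 1** *A function $\psi:\mathbb R^p\to\mathbb R$ is $L$-elementary if*
$$\psi(v)=\Psi\big(\varphi_1(v_1),\dots,\varphi_p(v_p)\big),$$
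*where $\Psi$ is convex, symmetric and $L$-Lipschitz, and each $\varphi_j:\mathbb R\to\mathbb R$ is $1$-Lipschitz. It is $(L,N)$-admissible if it is the maximum of at most $N$ such functions.*

The inequality is not specific to kernels. Let $G_1,\dots,G_p$ be classes of functions from $\mathcal X$ to $[-1,1]$, each stable under multiplication by numbers in $[0,1]$. Their $\ell_2$-sum is
$$\mathcal G=\Big\{(\rho_1g_1,\dots,\rho_pg_p):\ g_j\in G_j,\ \rho_j\ge0,\ \sum_j\rho_j^2\le1\Big\}.$$

**Theorem 2 (Contraction)** *Fix $x_1,\dots,x_n\in\mathcal X$ and $(L,N)$-admissible functions $\psi_1,\dots,\psi_n$. Put $\Lambda=\log(3npN)$. Assume that, for all $j\in[p]$ and $\theta\in(0,1]$, the set $\{(g(x_i))_{i\in[n]}:g\in G_j\}$ has a $\theta$-net in the maximum norm of cardinality at most $\exp(A/\theta^2)$.*

*Then, for every $\eta\in(0,1]$, the set $\{(\psi_i(h(x_i)))_{i\in[n]}:h\in\mathcal G\}$ has an $L\eta$-net in the maximum norm of cardinality at most $\exp\big(C(A+\Lambda)\Lambda^4/\eta^2\big)$. Moreover, for independent uniform signs $\sigma_i$,*
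$$\mathbb E\sup_{h\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i\psi_i(h(x_i))\le CL\Lambda^3\sqrt{\frac{A+\Lambda}{n}} .\tag{2}$$
*In particular, for every $\kappa$-dominated kernel,*
$$\mathbb E\sup_{\|h\|_{\mathcal H}\le c}\frac1n\sum_{i=1}^n\sigma_i\psi_i(h(x_i))\le\frac{CLc\kappa\,\Lambda^{7/2}}{\sqrt n}.\tag{3}$$

The proof does not cover the predictions themselves, since their entropy grows linearly with $p$. It uses the fact that a symmetric convex function is controlled by the sums $T_s$. This idea goes back to Ky Fan and was used for symmetric norms by Andoni et al. (2017). These sums satisfy $T_s(\xi)=\min_t\{st+\sum_j(\xi_j-t)_+\}$ (Ogryczak and Tamir, 2003).

We approximate each output at a sequence of accuracies. For kernels, the approximations are the data sparse expansions of Zhang (2002). Dividing the error by $4$ makes a description $16$ times longer, so we keep the finer description for a random set of outputs that is $16$ times smaller. Similar balances appear in multilevel Monte Carlo (Giles, 2008) and in streaming algorithms for symmetric norms (Błasiok et al., 2017). The approximations are arranged to increase towards the true value. As a result, only $s$ coordinates contribute to the error on $T_s$, although the description does not say which ones.

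## 4. Examples of admissible losses

### 4.1. Symmetric norms and their insensitive versions

Every symmetric Lipschitz loss is elementary. This includes the $\ell_q$, Orlicz and Lorentz norms and the Huber function of the Euclidean norm. Infimal convolution with the characteristic function of a symmetric convex body preserves convexity, symmetry and the Lipschitz constant. Hence $\ell_\epsilon$ is elementary as well, and so are its variants with other symmetric insensitive zones.

### 4.2. Average of the worst outputs

Consider $p$ tasks, each of unit norm, so that $K=kI_p$ and $c=\sqrt p$. Let $\ell(\xi)$ be the average of the $s$ largest values $|\xi_j|$. Its Lipschitz constant is $s^{-1/2}$ for the Euclidean norm and $1$ for the maximum norm. Up to logarithms, the available bounds are:

| Method | Bound on the Rademacher average |
|---|---|
| Euclidean contraction (Maurer, 2016) | $p/\sqrt{sn}$ |
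| $\ell_\infty$-Lipschitz analysis (Lei et al., 2019) | $\sqrt{p/n}$ |
| Theorem 2 | $\sqrt{p/(sn)}$ |

For the worst tenth of the outputs, the required sample size drops from linear to polylogarithmic in $p$.

### 4.3. Quantile and expectile regression

For $\tau\in(0,1)^p$, the multiple pinball and squared pinball losses are
$$\sum_j(\tau_j-\mathrm I_{\xi_j<0})\,\xi_j\qquad\text{and}\qquad\frac12\sum_j|\tau_j-\mathrm I_{\xi_j<0}|\,\xi_j^2 .$$
Their ϵ-insensitive versions are in general neither separable nor symmetric. They still fall within Definition 1, up to a negligible error.

**Proposition 3** *Let $M>0$ and let $(\ell,L)$ be one of the following:*

1. *a symmetric $L$-Lipschitz loss;*
2. *a multiple pinball loss, with $L=\sqrt p$;*
3. *the squared loss $\frac12\|\cdot\|^2$ or a multiple squared pinball loss, with $L=M$.*

*For all $\epsilon\ge0$ and $N\ge1$, there is an $(L,N)$-admissible function within $LM/N$ of $\ell_\epsilon$ on the ball $\{\|\xi\|\le M\}$. On this ball, $0\le\ell_\epsilon\le\ell\le LM$ and $\ell-\ell_\epsilon\le L\epsilon$.*

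## 5. Statistical guarantees

The first consequence replaces the trace in (1) by $\kappa^2$.

**Theorem 4 (Generalization)** *Let $K$ be $\kappa$-dominated and let $(\ell,L)$ be as in Proposition 3. Assume that $\sup_{f\in\mathcal F}\|Y-f(X)\|\le M$ almost surely. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|R_\epsilon(f)-\hat R_\epsilon(f)|\le\Delta:=\frac{CLc\kappa\log^{7/2}(3np)}{\sqrt n}+CLM\sqrt{\frac{\log(2/\delta)}{n}} .$$
*On this event, every solution $\hat f$ to (P1) satisfies*
$$R_\epsilon(\hat f)-\inf_{\mathcal F}R_\epsilon\le2\Delta,\qquad R(\hat f)-\inf_{\mathcal F}R\le2\Delta+L\epsilon .$$

The deviation bound is uniform, so it also holds for pruned expansions and early iterates of a solver, provided that they lie in $\mathcal F$. It gives a strong form of data sparsity as well: a few points represent the whole objective.

**Corollary 5** *Under the same assumptions on $K$ and $\ell$, take any finite data set whose residues are bounded by $M$ on $\mathcal F$. For every $\eta\in(0,1]$, there is a list of at most $C\eta^{-2}\log^7(3p/\eta)$ data points on which the average ϵ-insensitive loss is within $\eta L(c\kappa+M)$ of $\hat R_\epsilon(f)$, for all $f\in\mathcal F$.*

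Theorem 2 can also be localized. For a bounded scalar kernel $k$, define
$$d(\nu)=\sup\big\{g(x)^2:\ x\in\mathcal X,\ \mathbb E g(X)^2+\nu\|g\|_k^2\le1\big\}.$$
This is the population form of the maximal degrees of freedom of Bach (2013). It does not involve $p$.

**Theorem 6 (Fast rates)** *Let $K=kI_p$ and $b=0$, and let $\ell$ be symmetric and $L$-Lipschitz. Assume that some $h^*$ with $\|h^*\|_{\mathcal H}\le c$ and finite risk satisfies, for some $\mu>0$,*
$$R_\epsilon(h^*+g)-R_\epsilon(h^*)\ge\mu\,\mathbb E\|g(X)\|^2\qquad\text{whenever }\|g\|_{\mathcal H}\le5c .$$
*If*
$$n\ge\frac{CL^2d(\lambda/\mu)}{\lambda\mu c^2}\big(\log^7(3np)+\log(1/\delta)\big),$$
*then, with probability at least $1-\delta$, the solution $\hat h$ to (P2) satisfies $R_\epsilon(\hat h)-R_\epsilon(h^*)\le10\lambda c^2$.*

When $d(\nu)=O(\nu^{-a})$ with $0<a\le1$, and $L,\mu,c,\delta$ are fixed, the resulting rate is $(\log^7(3np)/n)^{1/(1+a)}$. The loss need not be smooth. The same argument with Maurer's inequality has $p$ in place of $\log^7(3np)$.

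## 6. General operator-valued kernels

For decomposable kernels, $\kappa^2$ is the largest operator norm of $K(x,x)$. One may hope that this norm suffices for every kernel, at least for a loss as simple as the $\ell_1$-norm. It does not.

### 6.1. Uniform deviations

**Proposition 7** *Let $q\ge4$ be a power of two, $m\ge1$ an integer, and $q^{m+1}\le p<q^{m+2}$. There are a finite set $\mathcal X$, a kernel with $\|K(x,x)\|\le1$, and numbers $a,\gamma$ such that*
$$|\mathcal X|\ge\max\Big(2,\frac{p}{q^2(2m)^m}\Big),\qquad\gamma\ge\frac{\sqrt p}{2q^4},$$
*and the following holds. For every $S\subseteq\mathcal X$, some $h_S$ with $\|h_S\|_{\mathcal H}\le1$ satisfies*
$$\|h_S(x)\|_{\ell_1}=a+\gamma\,\mathrm I_{x\in S}\qquad\text{for all }x\in\mathcal X .$$

The weight vector of $h_S$ encodes $S$ in a locally decodable code (Katz and Trevisan, 2000). The decoding queries for an input are spread over disjoint coordinates, which keeps the operator norm bounded. An exact identity then lets the $\ell_1$-norm perform the decoding. Such codes were used to rule out cotype inequalities by Briët et al. (2012), and were related to the failure of uniform laws of large numbers by Briët et al. (2017).

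**Theorem 8** *For every large enough $p$, there is a kernel on a finite set with $\|K(x,x)\|\le1$ and the following property. Let $X$ be uniform, $Y=0$, $b=0$ and $c=1$. For every multiple pinball loss, with $L=\sqrt p$, and for all $n\ge1$ and $\epsilon\ge0$,*
$$\mathbb E\sup_{f\in\mathcal F}\big(R_\epsilon(f)-\hat R_\epsilon(f)\big)\ge L\,e^{-C\sqrt{\log p\,\log\log p}}\min\Big(1,\sqrt{\frac pn}\Big)-L\epsilon .$$

Since $\operatorname{tr}K(x,x)\le p$, the deviation bound behind (1) is optimal up to a factor $p^{o(1)}$.

Corollary 5 fails for the same kernels. Retain at most half of $\mathcal X$, with arbitrary weights, and let $S$ be the discarded part. Then $h_\emptyset$ and $h_S$ have equal $\ell_1$-losses on the retained points, while their average losses over $\mathcal X$ differ by at least $\gamma/2$. An accuracy of $Lp^{-o(1)}$ can therefore require $p^{1-o(1)}$ points.

### 6.2. Excess risk

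The obstruction also affects exact solutions to (P1), with an almost polynomial number of outputs.

**Theorem 9** *For every $\zeta\in(0,1/2)$, there is a constant $C_\zeta$ such that the following holds for infinitely many $n$. There are $p\le n^{C_\zeta\log\log n}$, a kernel with $\|K(x,x)\|\le1$, and a distribution whose residues are bounded by $2\sqrt{\log n}$ on the unit ball $\mathcal F$ of $\mathcal H$. For every multiple pinball loss with equal levels, every $\epsilon\in[0,n^{-1/2}]$ and every sample, some solution $\hat f$ to (P1) satisfies*
$$R(\hat f)-\inf_{\mathcal F}R\ge\sqrt p\;n^{-\zeta}.$$

For a decomposable kernel with the same parameters, Theorem 4 bounds the excess risk of every solution by $\sqrt p\,n^{-1/2}$ times a power of $\log n$, with high probability.

## 7. Conclusion

For symmetric convex losses and for ϵ-insensitive quantile and expectile losses, the number of outputs enters uniform generalization only through logarithms when the kernel is decomposable. For general operator-valued kernels it can enter almost linearly, even for quantile regression.

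We have not optimized the powers of the logarithm, and the bias $L\epsilon$ is unchanged. Whether the factor $p^{o(1)}$ in Theorem 8 can be removed, and whether Theorem 9 holds with polynomial $p$, remain open.

## References

A. Andoni, H.L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten. Approximate near neighbors for general symmetric norms. In *Symposium on Theory of Computing*, 2017.

J. Audiffren and H. Kadri. Stability of multi-task kernel regression algorithms. In *Asian Conference on Machine Learning*, 2013.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *Conference on Learning Theory*, 2013.

J. Błasiok, V. Braverman, S.R. Chestnut, R. Krauthgamer, and L.F. Yang. Streaming symmetric norms via measure concentration. In *Symposium on Theory of Computing*, 2017.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

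O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

J. Briët, A. Naor, and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electronic Research Announcements in Mathematical Sciences*, 19, 2012.

J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. In *Innovations in Theoretical Computer Science*, 2017.

D.J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. *arXiv:1911.06468*, 2019.

M.B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *Symposium on Theory of Computing*, 2000.

P. Laforgue, A. Lambert, L. Brogat-Motte, and F. d'Alché-Buc. Duality in RKHSs with infinite dimensional outputs: application to robust losses. In *International Conference on Machine Learning*, 2020.

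A. Lambert, D. Bouche, Z. Szabó, and F. d'Alché-Buc. Functional output regression with infimal convolution: exploring the Huber and ϵ-insensitive losses. In *International Conference on Machine Learning*, 2022.

Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5), 2019.

R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In *Advances in Neural Information Processing Systems*, 2023.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

C.A. Micchelli and M. Pontil. On learning vector-valued functions. *Neural Computation*, 17, 2005.

W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85(3), 2003.

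J. Park and J. Kim. Quantile regression with an epsilon-insensitive loss in a reproducing kernel Hilbert space. *Statistics & Probability Letters*, 81(1), 2011.

H.W.J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. *arXiv:2002.09769*, 2020.

M. Sangnier, O. Fercoq, and F. d'Alché-Buc. Data sparse nonparametric regression with ϵ-insensitive losses. In *Asian Conference on Machine Learning*, 2017.

M. Schliserman and T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. *arXiv:2412.04274*, 2024.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.

## Appendix A. Remarks

**Remark 1** Neither symmetry nor convexity can be dropped from Theorem 2. The convex losses of Schliserman and Koren (2024) require a sample size nearly linear in $p$ for $K=kI_p$. Their reference matrix plays the role of the responses. Given such a loss $\ell$, consider $\xi\mapsto\ell(\xi^\downarrow-y_0)$, where $\xi^\downarrow$ is the decreasing rearrangement of $\xi$. This function is symmetric and has the same Lipschitz bound. If $y_0$ is decreasing with large enough gaps, it reproduces $\ell$ once the responses are shifted by $y_0$.

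**Remark 2** A factor $\sqrt{\log p}$ is necessary in (3). Index $p=2^n$ outputs by the sets $S\subseteq[n]$, take $K\equiv I_p$ and $c=1$, and let $\psi_i(v)=\max_S(v_S-\mathrm I_{i\notin S})$. At the basis vector indexed by $S$, we have $\psi_i=\mathrm I_{i\in S}$. The Rademacher average is therefore at least $1/2$.

**Remark 3** The symmetric loss $(\|\xi\|_{\ell_1}-a)_+$ is a multivariate analogue of the loss of Park and Kim (2011). For it, Proposition 7 directly gives an excess risk lower bound. If $Y=0$, $X$ is uniform, $n\le|\mathcal X|/2$ and $S$ is the set of unseen inputs, then $h_S$ has zero empirical risk and excess risk at least $\gamma/2$.

## Appendix B. Technical details

### B.1. Symmetric convex functions

**Lemma 10** *Let $\Psi$ be convex, symmetric and $1$-Lipschitz. Suppose that $|T_s(\xi)-T_s(\xi')|$ and $|T_s(-\xi)-T_s(-\xi')|$ are at most $\beta\sqrt s$ for all $s\in[p]$. Then*
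$$|\Psi(\xi)-\Psi(\xi')|\le\beta\sqrt{2(1+\log p)}.$$

**Proof** We may assume that $\xi$ and $\xi'$ are sorted in decreasing order. Let $\alpha\in\partial\Psi(\xi)$, so that $\|\alpha\|\le1$. Sorting $\alpha$ does not change $\Psi^\star(\alpha)$ and does not decrease $\langle\alpha,\xi\rangle$. The sorted vector is therefore also a subgradient, and we take $\alpha$ sorted.

Put $e_s=(\alpha_s)_+$ and $e'_s=(-\alpha_{p+1-s})_+$, with $e_{p+1}=e'_{p+1}=0$. Both sequences are nonincreasing. Summation by parts gives
$$\langle\alpha,\xi\rangle=\sum_s(e_s-e_{s+1})T_s(\xi)+\sum_s(e'_s-e'_{s+1})T_s(-\xi),$$
and likewise for $\xi'$. Hence
$$\Psi(\xi)-\Psi(\xi')\le\langle\alpha,\xi-\xi'\rangle\le\beta\sum_s(e_s+e'_s)\big(\sqrt s-\sqrt{s-1}\big)\le\beta\,(\|e\|+\|e'\|)\Big(\sum_{s=1}^p\frac1s\Big)^{1/2}.$$
Finally, $\|e\|^2+\|e'\|^2\le1$. Exchanging $\xi$ and $\xi'$ completes the proof. ∎

### B.2. Contraction

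**Proof (Theorem 2)** By scaling, let $L=1$. Define
$$\bar r=\lceil\log_{16}p\rceil,\qquad u=\log\big(16nNp^2(\bar r+1)\big),\qquad\theta=\frac{\eta}{136\,u^{3/2}} .$$
Then $\max(\bar r,1+\log p)\le u\le C\Lambda$. For $0\le r\le\bar r$, put $\theta_r=4^{-r}\theta$ and $\pi_r=16^{-r}$, so that $\theta_r^2/\pi_r=\theta^2$.

**Quantization.** For each $j$, $r$ and integer $\omega\ge1$, fix a $\theta_r$-net of $\theta_r\sqrt{2\omega}\,G_j$ on the points $x_1,\dots,x_n$. By assumption, it can be chosen of cardinality at most $e^{2A\omega}$. For $\omega=0$, use the net $\{0\}$.

For each $h\in\mathcal G$, fix a representation $h_j=\rho_jg_j$ and put $\omega_{jr}=\lfloor\rho_j^2/\theta_r^2\rfloor$. If $\omega_{jr}=0$, then $|h_j|\le\theta_r$. Otherwise $\rho_j\le\theta_r\sqrt{2\omega_{jr}}$, so $h_j\in\theta_r\sqrt{2\omega_{jr}}\,G_j$. In both cases, we select from the corresponding net a vector $a_{jr}\in\mathbb R^n$ with
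$$\max_i|a_{jr}(i)-h_j(x_i)|\le\theta_r .$$

**Messages.** A *mask* is a family of independent variables $z_{jr}\sim\mathrm{Bernoulli}(\pi_r)$, for $j\in[p]$ and $0\le r\le\bar r$. Thus $z_{j0}=1$, and we set $z_{j,\bar r+1}=0$. A pair $(j,r)$ is *revealed* if $z_{jr}=1$ or $z_{j,r+1}=1$. This has probability at most $2\pi_r$.

The *message* of $h$ lists $(\omega_{jr},a_{jr})$ over the revealed pairs. Its *weight* is the sum of the listed $\omega_{jr}$. The expected weight is at most
$$\sum_{r=0}^{\bar r}\sum_j\frac{2\pi_r\rho_j^2}{\theta_r^2}\le\frac{2(\bar r+1)}{\theta^2}.$$
With probability at least $3/4$, the weight is therefore at most $W=8(\bar r+1)/\theta^2$. For a fixed mask, count first the integers $\omega_{jr}$ and then the vectors $a_{jr}$. The number of messages of weight at most $W$ is at most
$$\big(p(\bar r+1)+1\big)^We^{2AW}.\tag{4}$$

**Decoding.** Fix $i$, one elementary function in the maximum defining $\psi_i$, and a sign. Let $\varphi_1,\dots,\varphi_p$ be its coordinate maps multiplied by this sign. There are at most $2nN$ such choices. Put
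$$\xi_j=\varphi_j(h_j(x_i)),\qquad\xi_j^r=\varphi_j(a_{jr}(i))-2\theta_r .$$
Then $\xi_j-3\theta_r\le\xi_j^r\le\xi_j-\theta_r$. Since $\theta_{r-1}=4\theta_r$,
$$\xi_j^0\le\xi_j^1\le\dots\le\xi_j^{\bar r}\le\xi_j,\qquad\xi_j^r-\xi_j^{r-1}\le11\theta_r .$$
Consequently, for every real $t$,
$$D_{jr}(t):=(\xi_j^r-t)_+-(\xi_j^{r-1}-t)_+\in[0,11\theta_r].$$

Fix $s\in[p]$ and let $r_s=\lceil\log_{16}s\rceil$, so that $\sqrt s\le4^{r_s}\le4\sqrt s$. Define
$$U_j(t)=(\xi_j^0-t)_++\sum_{r=1}^{r_s}\frac{z_{jr}}{\pi_r}D_{jr}(t),\qquad\hat T_s=\inf_{t\in\mathbb R}\Big\{st+\sum_{j=1}^pU_j(t)\Big\}.$$
Given the mask, $\hat T_s$ depends on $h$ only through its message. We will use three properties:
$$U_j(t)\ge0,\qquad U_j(t)=0\ \text{ if }t\ge\xi_j,\qquad\mathbb EU_j(t)=(\xi_j^{r_s}-t)_+ .\tag{5}$$

**Accuracy.** Let $J$ index $s$ largest coordinates of $\xi$, and put
$$Z(t)=\sum_{j\in J}\big(U_j(t)-\mathbb EU_j(t)\big)=\sum_{j\in J}\sum_{r=1}^{r_s}\Big(\frac{z_{jr}}{\pi_r}-1\Big)D_{jr}(t).$$
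The summands are independent and centered. Each is bounded in absolute value by $11\theta4^{r_s}\le44\theta\sqrt s$, and their total variance is at most $121\theta^2s\bar r$. By Bernstein's inequality (Boucheron et al., 2013), for fixed $t$ and with probability at least $1-2e^{-u}$,
$$|Z(t)|\le\sqrt{242\,\theta^2s\bar ru}+\tfrac23\cdot44\,\theta u\sqrt s\le45\,\theta u\sqrt s .\tag{6}$$

The function $Z$ is continuous and piecewise affine. Its breakpoints are among the $p(\bar r+1)$ numbers $\xi_j^r$, which do not depend on the mask. It is constant to the left of the smallest of them and to the right of the largest. It thus suffices to have (6) at these points. A union bound gives (6) for all $t$, all $s$ and all $2nN$ choices, except with probability at most $4nNp^2(\bar r+1)e^{-u}=1/4$.

Work on this event. For any $t$, dropping the nonnegative terms outside $J$ and using (5) gives
$$st+\sum_jU_j(t)\ge st+\sum_{j\in J}(\xi_j^{r_s}-t)-45\theta u\sqrt s\ge T_s(\xi)-3s\theta_{r_s}-45\theta u\sqrt s .$$
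At $t=\min_{j\in J}\xi_j$, the terms outside $J$ vanish by (5), so
$$st+\sum_jU_j(t)\le st+\sum_{j\in J}(\xi_j-t)+45\theta u\sqrt s=T_s(\xi)+45\theta u\sqrt s .$$
Since $s\theta_{r_s}\le\theta\sqrt s$, we obtain
$$|\hat T_s-T_s(\xi)|\le48\,\theta u\sqrt s .\tag{7}$$

**Packing.** Call a mask *good for $h$* if the message of $h$ has weight at most $W$ and all the inequalities (7) hold. For each $h$, this has probability at least $1/2$.

Suppose that a mask is good for both $h$ and $h'$, and that their messages agree. For every elementary function, Lemma 10 then applies with $\beta=96\theta u$. Taking maxima,
$$\max_i|\psi_i(h(x_i))-\psi_i(h'(x_i))|\le96\sqrt2\,\theta u^{3/2}\le\eta .$$

Now take any finite family in $\mathcal G$ whose vectors $(\psi_i(h(x_i)))_i$ are at mutual distances greater than $\eta$. Some mask is good for at least half of its members, and these members have distinct messages. By (4), the logarithm of the size of the family is at most
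$$\log2+W\big(2A+\log(p(\bar r+1)+1)\big)\le C(A+\Lambda)\Lambda^4/\eta^2 .$$
A maximal such family gives an $\eta$-net, which proves the first claim.

**Rademacher average.** Subtracting $\psi_i(0)$ does not change the average, and places all the vectors in $[-1,1]^n$. Let $\mathcal N(\eta)$ be their covering number. Dudley's bound (Srebro et al., 2010) shows that, for any $\eta_0\in(0,1]$, the average is at most
$$4\eta_0+\frac{12}{\sqrt n}\int_{\eta_0}^1\sqrt{\log\mathcal N(\eta)}\,d\eta .$$
Taking $\eta_0=n^{-1/2}$ gives (2).

**Kernels.** Let $g$ lie in the unit ball of a scalar kernel with $k(x,x)\le1$, and let $\theta\in(0,1]$ now be arbitrary. Start from $\tilde g=0$. While $|g(x_i)-\tilde g(x_i)|>\theta$ for some $i$, add $\pm\theta k(\cdot,x_i)$ to $\tilde g$, with the sign of that difference. Each step decreases $\|g-\tilde g\|_k^2$ by more than $\theta^2$, so there are at most $\theta^{-2}$ steps. The possible outputs form a $\theta$-net of cardinality at most $(2n+1)^{1/\theta^2}$. Hence we may take $A=\log(2n+1)\le\Lambda$.

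If $K$ is $\kappa$-dominated, the ball of radius $c$ in $\mathcal H$ is contained in $c\kappa\,\mathcal G$, where $G_j$ is the unit ball of the kernel $k_j/\kappa^2$. The functions $\psi_i(c\kappa\,\cdot)$ are $(Lc\kappa,N)$-admissible. Thus (2) implies (3). ∎

### B.3. Insensitive losses

**Proof (Proposition 3)** In all three cases, the subgradients of $\ell$ on the ball have norm at most $L$. The last two assertions follow by convexity. In the first case, $\ell_\epsilon$ is itself elementary. If $\epsilon\ge M$, it vanishes on the ball. It remains to treat the last two cases with $\epsilon<M$.

We have
$$\ell_\epsilon(\xi)=\max_\alpha\big\{\langle\alpha,\xi\rangle-\ell^\star(\alpha)-\epsilon\|\alpha\|\big\}.$$
For $\|\xi\|\le M$, a maximizer satisfies $\|\alpha\|\le L$. For the pinball loss, this holds because the domain of $\ell^\star$ lies in $[-1,1]^p$. For the squared losses, $\ell^\star$ is positively $2$-homogeneous and at least $\frac12\|\cdot\|^2$. Optimality along the ray through $\alpha$ then gives $\langle\alpha,\xi\rangle=2\ell^\star(\alpha)+\epsilon\|\alpha\|\ge\|\alpha\|^2$.

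Let $\mu_t=Lt/N$ for $t\in[N]$. Then
$$\frac{\|\alpha\|^2}{2\mu_t}+\frac{\mu_t}2-\|\alpha\|=\frac{(\mu_t-\|\alpha\|)^2}{2\mu_t}\ge0 .$$
If $\|\alpha\|\le L$, this quantity is at most $L/(2N)$ for the smallest $\mu_t\ge\|\alpha\|$. Define
$$\ell^{(\beta)}(\xi)=\max_\alpha\Big\{\langle\alpha,\xi\rangle-\ell^\star(\alpha)-\frac\beta2\|\alpha\|^2\Big\},\qquad\tilde\ell=\max_{t\in[N]}\Big\{\ell^{(\epsilon/\mu_t)}-\frac{\epsilon\mu_t}2\Big\}.$$
On the ball, it follows that $0\le\ell_\epsilon-\tilde\ell\le L\epsilon/(2N)\le LM/N$.

For the pinball loss, $\ell^{(\beta)}(\xi)=\sum_j\varphi_j(\xi_j)$, where
$$\varphi_j(v)=\max_{\tau_j-1\le\alpha\le\tau_j}\big(\alpha v-\beta\alpha^2/2\big)$$
is $1$-Lipschitz. Hence $\ell^{(\beta)}$ is $\sqrt p$-elementary.

For the squared pinball loss, $\ell^{(\beta)}(\xi)=\frac12\sum_j\varphi_j(\xi_j)^2$, where
$$\varphi_j(v)=v\,\big(\beta+|\tau_j-\mathrm I_{v<0}|^{-1}\big)^{-1/2}.$$
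For the squared loss, take $\varphi_j(v)=v(\beta+1)^{-1/2}$. These maps are $1$-Lipschitz and vanish at zero, so they preserve the ball. There, $\frac12\|v\|^2$ agrees with $\max_{\|\alpha\|\le M}\{\langle\alpha,v\rangle-\frac12\|\alpha\|^2\}$, which is convex, symmetric and $M$-Lipschitz. In each case, $\tilde\ell$ agrees on the ball with an $(L,N)$-admissible function. ∎

### B.4. Generalization

**Proof (Theorem 4 and Corollary 5)** Let $\tilde\ell$ be the admissible function given by Proposition 3 with $N=n$. The functions $v\mapsto\tilde\ell(Y_i-b-v)$ are $(L,n)$-admissible. By symmetrization and (3), each of the two one-sided suprema has expectation at most
$$\frac{CLc\kappa\log^{7/2}(3np)}{\sqrt n}+\frac{2LM}{n}.$$
The losses lie in $[0,LM]$, so the bounded differences inequality gives the uniform bound. For every $f\in\mathcal F$, it follows that $R_\epsilon(\hat f)\le R_\epsilon(f)+2\Delta$. The last claim follows from $R-L\epsilon\le R_\epsilon\le R$.

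For the corollary, apply the theorem with $\delta=1/2$ to a sample of the stated size, drawn from the uniform distribution on the data set. ∎

**Proof (Theorem 6)** Put $\nu=\lambda/\mu$, $\rho=5c\sqrt\nu$ and
$$|g|^2=\mathbb E\|g(X)\|^2+\nu\|g\|_{\mathcal H}^2 .$$
With this norm, $\mathcal H$ is the $\ell_2$-sum of $p$ scalar RKHSs whose kernels are bounded by $d(\nu)$ on the diagonal. Let
$$Z=\sup_{|g|\le\rho}\big\{(R_\epsilon-\hat R_\epsilon)(h^*+g)-(R_\epsilon-\hat R_\epsilon)(h^*)\big\}.$$
The functions $v\mapsto\ell_\epsilon(Y_i-h^*(X_i)-v)$ are $L$-elementary, and the loss differences in $Z$ are bounded by $L\rho\sqrt{d(\nu)}$. Symmetrization, (3) and bounded differences give, with probability at least $1-\delta$,
$$Z\le CL\rho\sqrt{d(\nu)/n}\,\Big(\log^{7/2}(3np)+\sqrt{\log(1/\delta)}\Big)\le\rho c\sqrt{\lambda\mu}=5\lambda c^2 .$$
The second inequality is the assumption on $n$.

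Let $\Phi$ be the objective of (P2). If $|g|\le\rho$, then $\|g\|_{\mathcal H}\le5c$ and $\lambda\langle h^*,g\rangle_{\mathcal H}\ge-5\lambda c^2$. Hence
$$\Phi(h^*+g)-\Phi(h^*)\ge R_\epsilon(h^*+g)-R_\epsilon(h^*)+\frac\lambda2\|g\|_{\mathcal H}^2-10\lambda c^2 .\tag{8}$$
When $|g|=\rho$, the right-hand side is at least $\mu\rho^2/2-10\lambda c^2>0$. Since $\Phi$ is convex, $|\hat h-h^*|<\rho$. Applying (8) to $g=\hat h-h^*$, for which the left-hand side is nonpositive, proves the theorem. ∎

### B.5. Lower bounds

Let $\mathbb F$ be the field with $q$ elements, where $q\ge4$ is a power of two. Let $\mathcal D$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F^m$. Then $q^{m-1}\le|\mathcal D|\le\frac43q^{m-1}$. For fixed $x$, the punctured lines $\{x+tv:t\ne0\}$, $v\in\mathcal D$, are disjoint. The next lemma is the classical local decoding property of Reed–Muller codes.

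**Lemma 11** *There is a set $\mathcal X\subseteq\mathbb F^m$ of cardinality $\binom{m+q-2}{m}$ with the following property. For every $S\subseteq\mathcal X$, there is $w_S:\mathbb F^m\to\{-1,1\}$ such that*
$$\prod_{t\in\mathbb F\setminus\{0\}}w_S(x+tv)=1-2\,\mathrm I_{x\in S}\qquad(x\in\mathcal X,\ v\in\mathcal D).$$

**Proof** Polynomials of total degree at most $q-2$ form a space of functions on $\mathbb F^m$ of dimension $\binom{m+q-2}m$. There is therefore a set $\mathcal X$ of that size on which their values can be prescribed freely. Let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Choose such a polynomial $P$ with $\chi(P(x))=1-2\,\mathrm I_{x\in S}$ on $\mathcal X$, and put $w_S=\chi\circ P$.

Since $\sum_{t\in\mathbb F}t^e=0$ for $0\le e\le q-2$, we have $\sum_{t\in\mathbb F}P(x+tv)=0$. Applying $\chi$ proves the identity. ∎

**Proof (Proposition 7)** We first compute a parity with an $\ell_1$-norm. For $u\in\mathbb R^{\mathbb F}$, write $\Sigma=\sum_tu_t$, and let $J=q/4$. Let $E$ be the matrix whose rows are the linear forms
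$$u_t-u_{t'}\quad(\text{one per unordered pair }t\ne t'),\qquad2(\Sigma-4lu_0)\quad(l=-J,\dots,J).$$
It has $q^2/2+1$ rows. Rows of the first kind have squared norm $2$, and rows of the second kind have squared norm at most $7q^2$. Bounding by the Frobenius norm gives $\|E\|\le3q^{3/2}$.

Let $u$ be a sign vector with $u_0=1$. The rows of the first kind contribute $(q^2-\Sigma^2)/2$ to $\|Eu\|_{\ell_1}$. If $\prod_tu_t=1$, then $\Sigma$ is a multiple of $4$ and
$$\sum_{l=-J}^J|\Sigma-4l|=\frac{\Sigma^2}4+4J(J+1).$$
Otherwise $\Sigma$ is midway between two multiples of $4$. Linear interpolation then gives the same formula with an additional $1$. Therefore
$$\|Eu\|_{\ell_1}=\frac{q^2}2+8J(J+1)+2\,\mathrm I_{\prod_tu_t=-1}.\tag{9}$$

Take $\mathcal X$ from Lemma 11. A weight vector is a pair $(w,w')\in\mathbb R^{\mathbb F^m}\times\mathbb R^{\mathcal D}$. Given $x\in\mathcal X$ and $v\in\mathcal D$, define $u^{x,v}\in\mathbb R^{\mathbb F}$ by $u_0^{x,v}=w'(v)$ and $u_t^{x,v}=w(x+tv)$ for $t\ne0$. Put
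$$A_x(w,w')=\frac1{3q^{3/2}}\big(Eu^{x,v}\big)_{v\in\mathcal D}.$$
This vector has $(q^2/2+1)|\mathcal D|\le q^{m+1}\le p$ coordinates, and we pad it with zeros. The blocks read disjoint coordinates, so $\|A_x\|\le1$. The kernel $K(x,x')=A_xA_{x'}^\top$ thus satisfies $\|K(x,x)\|\le1$.

Let $h_S(x)=A_x(w_S,\mathbb 1)/\sqrt{q^m+|\mathcal D|}$, so that $\|h_S\|_{\mathcal H}\le1$. By (9) and Lemma 11, $\|h_S(x)\|_{\ell_1}=a+\gamma\,\mathrm I_{x\in S}$, where $a$ depends on neither $x$ nor $S$, and
$$\gamma=\frac{2|\mathcal D|}{3q^{3/2}\sqrt{q^m+|\mathcal D|}}\ge\frac{\sqrt2}3q^{(m-5)/2}\ge\frac{\sqrt p}{2q^4}.$$
Finally, $|\mathcal X|\ge q-1\ge2$ and $|\mathcal X|\ge(q-1)^m/m!\ge q^m/(2m)^m\ge p/(q^2(2m)^m)$. ∎

**Proof (Theorem 8)** Let $q$ be the smallest power of two above $\exp\sqrt{\log p\log\log p}$, and let $m=\lfloor\log_qp\rfloor-1$. For large $p$, Proposition 7 applies. Both $\log q$ and $m\log(2m)$ are at most $C\sqrt{\log p\log\log p}$.

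Let $P$ and $P_n$ be the uniform and empirical distributions on $\mathcal X$. Every multiple pinball loss satisfies $\ell(\xi)+\ell(-\xi)=\|\xi\|_{\ell_1}$. Hence
$$(R-\hat R_0)(h_S)+(R-\hat R_0)(-h_S)=\gamma\big(P(S)-P_n(S)\big).$$
Maximizing over $S$, we get
$$\sup_{\mathcal F}(R-\hat R_0)\ge\frac\gamma4\sum_{x}|P(x)-P_n(x)| .$$

The centered binomial variable $V=n(P_n(x)-P(x))$ has variance $v\ge n/(2|\mathcal X|)$ and fourth moment at most $v+3v^2$. By Hölder's inequality,
$$\mathbb E|V|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\frac12\min(v,\sqrt v).$$
It follows that
$$\mathbb E\sup_{\mathcal F}(R-\hat R_0)\ge\frac\gamma{16}\min\Big(1,\sqrt{|\mathcal X|/n}\Big).$$
We conclude with the bounds on $\gamma$ and $|\mathcal X|$, and with $R_\epsilon-\hat R_\epsilon\ge R-\hat R_0-L\epsilon$. ∎

**Proof (Theorem 9)** Fix an integer $Q$ with $Q^\zeta\ge16$. For a power of two $q\ge8$, put $m=Qq$ and $n=Q^{q/2}$. Then $q\le\log n$, and the set $\mathcal X$ of Lemma 11 satisfies $|\mathcal X|\ge Q^{q-2}\ge2n$.

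**Construction.** Let $O$ be the set of sign vectors indexed by $\mathbb F\setminus\{0\}$ whose product is $-1$. Then
$$|O|=2^{q-2},\qquad\sum_{e\in O}e=0,\qquad\sum_{e\in O}ee^\top=|O|\,I_{q-1}.$$
Index $p=|\mathcal D||O|$ outputs by $\mathcal D\times O$. We have $\log p\le q\log2+Qq\log q\le C_\zeta\log n\log\log n$. For $w\in\mathbb R^{\mathbb F^m}$, define
$$(A_xw)_{v,e}=|O|^{-1/2}\sum_{t\ne0}e_t\,w(x+tv),\qquad K(x,x')=A_xA_{x'}^\top .$$
Then $\|A_xw\|^2=\sum_{x'\ne x}w(x')^2$, so $\|K(x,x)\|\le1$. Also, the coordinates of $h(x)$ sum to zero for every $h\in\mathcal H$.

Put $\beta=(|O|q^m)^{-1/2}$, so that $1/q\le p\beta^2\le4/(3q)$. Let $X$ be uniform on $\mathcal X$ and let $Y=(q-2)\beta\mathbb 1$. On the unit ball, residues are bounded by $\|Y\|+1\le2\sqrt q\le2\sqrt{\log n}$.

Let $S$ be the set of inputs missing from the sample, so that $\mathbb P(X\in S)\ge1/2$ for a fresh input $X$. Put $\hat f(x)=q^{-m/2}A_xw_S$, which belongs to $\mathcal F$. By Lemma 11:

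- if $x\notin S$, no block $(w_S(x+tv))_{t\ne0}$ belongs to $O$, so every coordinate of $Y-\hat f(x)$ is at least $\beta$;
- if $x\in S$, every block belongs to $O$, so $|\mathcal D|$ coordinates of $Y-\hat f(x)$ equal $-\beta$.

**Optimality.** With a common level $\tau$, the loss is
$$\ell(\xi)=\tau\sum_j\xi_j+\sum_j(-\xi_j)_+ .$$
Hence $\ell_\epsilon(\xi)\ge\tau\sum_j\xi_j-\tau\epsilon\sqrt p$. Equality holds when all $\xi_j\ge\epsilon/\sqrt p$, as is seen by subtracting $\epsilon\mathbb 1/\sqrt p$ from $\xi$.

For $\xi=Y-h(x)$, this lower bound does not depend on $h\in\mathcal H$. Since $\epsilon\le q^{-1/2}\le\beta\sqrt p$, the function $\hat f$ attains it at every sample point. Thus $\hat f$ solves (P1).

**Excess risk.** Comparing with the zero function,
$$R(\hat f)-R(0)\ge\frac{|\mathcal D|\beta}2=\frac{p\beta}{2|O|}\ge\frac{\sqrt p}{2^{q-1}\sqrt q}\ge\sqrt p\;4^{-q}\ge\sqrt p\;n^{-\zeta}.\qquad∎$$
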